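# On the Price of Fixed-Duration Spectrum Leases in Markets with Gaussian or Independent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a regulator lose by giving every spectrum lease the same duration? We compare leases of $T$ slots with a clairvoyant regulator who sees all future demand and chooses the reallocation dates freely, subject only to a mean spacing of at least $T$. We prove two sharp bounds. In the homogeneous Gaussian autoregressive market of Saha, Abouzeid, Khan and Matinmikko-Blue, fixed leases capture at least $1/\sqrt{2\pi}$ of the clairvoyant gain over a permanent allocation. This holds for every number of operators and channels, every autocorrelation coefficient in $[0,1)$ and every $T$. If demand is nonnegative and i.i.d. across slots, with any joint law across operators and any allocation constraints, fixed leases achieve at least half of the clairvoyant utilization. Neither constant can be improved. In Gaussian autoregressive markets with arbitrary variances, cross-correlations and constraints, fixed leases capture at least one fifth of the gain, provided that all feasible allocations have the same mean. The Gaussian results rest on an inequality that bounds the clairvoyant gain by the exit time of Brownian motion from a convex set.

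**Index Terms.** Spectrum license, lease duration, spectrum utilization, prophet inequality, switching cost.

## I. Introduction

An exclusive spectrum license has to last long enough to repay its holder's investment. Demand moves between operators in the meantime, so a long license can leave a channel with an operator who makes little use of it. Saha, Abouzeid, Khan and Matinmikko-Blue [1] modeled this tradeoff and computed the duration that maximizes utilization. Their optimum is taken over one instrument, an auction repeated every $T$ slots. A regulator could instead end a lease early when a rival's demand surges, and extend it when the holder is doing well. If such rules were far better, tuning $T$ would be of little use.

In this paper, we compare a fixed duration with all such rules at once. The benchmark has three features. *First*, it knows the entire future of demand. *Second*, it may choose the reallocation dates and the allocations in any way. *Third*, it may not reallocate more often, on average, than the fixed schedule. The third feature preserves the mean time available to recover an investment. Without it no constant bound is possible, because the gain from fixed leases decays with $T$ while the gain from reallocating in every slot does not.

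The closest work is [1], whose Gaussian model and entry condition we use. Weyl and Zhang [2] study a different remedy for the same tradeoff, the depreciating license. Prophet inequalities compare a simple rule with a clairvoyant one [3]. In the version of Abels, Pitschmann and Schmand [4], an online decision maker chooses how long to hold each value, and the loss comes from not knowing the future. Here the loss comes from the calendar. To our knowledge, it has not been bounded before.

Some related mathematics is available. With two operators and Brownian cumulative demand, the clairvoyant problem is that of truncated or regularized total variation [5], [6]. Dunlap's evaluation [6] already yields the number $\sqrt{2\pi}$ in that limiting case, and our matching example is a discrete version of the drawdown construction used there. That construction relies on alternating maxima and minima, so it does not extend to more operators. For larger markets one can count allocation sequences, as in the analysis of switching experts [7], but this loses logarithmic factors in $T$ and in the number of allocations. We use a smoothed maximum as a potential, an idea from online learning [8]. The new step is the choice of the smoothing measure, which makes the bound exact in the two-operator Brownian limit.

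In Section II, we present the model and prove the exit-time inequality. This is the first contribution of the paper. In Section III-A, we show that the worst-case ratio of gains in the homogeneous market of [1] is exactly $\sqrt{2\pi}$, and we apply this to the entry game. This is the second contribution. In Section III-B, we give a bound for heterogeneous Gaussian markets whose constant does not depend on the market. This is the third contribution. The final contribution, in Section III-C, is the sharp factor 2 on total utilization for nonnegative i.i.d. demand. Section IV evaluates the bounds on a market from [1].

## II. Problem Formulation

### A. System Model

Time is slotted and there are $N$ operators. Let $x_k(t)$ be the demand that operator $k$ can serve per channel in slot $t$. The process $x(t)\in\mathbb R^N$ is stationary and integrable. The feasible allocations form a finite nonempty set $\mathcal A\subset\mathbb R_+^N$, and allocation $A$ serves $\langle A,x(t)\rangle$. The set $\mathcal A$ can encode spectrum caps and interference constraints. Define
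$$h(y)=\max_{A\in\mathcal A}\langle A,y\rangle .$$
With $M$ identical channels and a cap of one, $\mathcal A$ is the set $\mathcal A_{N,M}$ of 0/1 vectors with $M$ ones, where $1\le M<N$.

A *policy* partitions the slots into intervals, called epochs, and chooses one allocation for each epoch. Both choices may depend on the whole path of $x$ and on extra randomness. Let $A(t)$ be the allocation in slot $t$, and let $n_H$ be the number of epochs that meet $[1,H]$. For a positive integer $T$, the policy has *mean duration at least $T$* if $\limsup_H E[n_H]/H\le1/T$. Its *utilization* is
$$\limsup_{H\to\infty}\frac1H\,E\sum_{t=1}^H\langle A(t),x(t)\rangle .$$

Let $U^\sharp(T)$ be the supremum of the utilization over such policies. Fixed leases and the best permanent allocation give, respectively,
$$U(T)=\frac1T\,E\,h\Big(\sum_{t=1}^Tx(t)\Big),\qquad U_0=h(E\,x(1)).$$
We have $U_0\le U(T)\le U^\sharp(T)$. Utilization in excess of $U_0$ is called *gain*.

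A market is *Gaussian* if $x(t)=\mu+Cz(t)$, where $C$ is any matrix and the coordinates $z_j$ are independent stationary Gaussian AR(1) processes with mean 0, variance 1 and coefficients $a_j\in[0,1)$. It is *balanced* if $\langle A,\mu\rangle$ is the same for all $A\in\mathcal A$. It is *homogeneous* if $\mathcal A=\mathcal A_{N,M}$, $C=\sigma I$ with $\sigma>0$, all $\mu_k$ are equal and all $a_j$ equal $a$. A homogeneous market is balanced.

In [1], bids are forecasts that have correlation $\rho$ with the demand served. To cover this, give the benchmark the whole forecast path and let $x$ be the conditional mean of demand given that path. In the homogeneous market this replaces $\sigma$ by $\rho\sigma$, and $U(T)$ is then the objective function of [1]. In other markets, $U(T)$ refers to allocation by conditional means, which may differ from allocation by raw bids.

### B. Analytical Expressions for Gaussian Markets

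For a coefficient $a$, put
$$\vartheta=\frac{1+a}{1-a},\qquad\tau=\frac{2a}{1-a^2},\qquad\eta=\frac\tau T .$$
The spectral density of $z_j$, and the variance of a sum of $T$ consecutive terms [1, Proposition 1], are
$$S(\omega)=\frac{\vartheta}{1+(\vartheta^2-1)\sin^2(\omega/2)},\qquad s(T)^2=\vartheta\big(T-\tau(1-a^T)\big).\tag{1}$$
Let $b=s(T)/T$. Since $\vartheta\ge2\tau$, for $\eta\le1$ we have
$$b^2\ge(1-\eta)\vartheta/T\ge2\eta(1-\eta).\tag{2}$$
Also, $b^2$ is the average of $a^{|i-j|}$ over $1\le i,j\le T$. For $a>0$, Jensen's inequality and $\ln(1/a)\le\sinh\ln(1/a)=1/\tau$ give $b^2\ge a^{T/3}\ge e^{-1/(3\eta)}$. Using this for $\eta\ge0.7$ and (2) otherwise, we obtain
$$\eta\ge0.09\ \Rightarrow\ b^2\ge\frac1{2\pi},\qquad\quad\eta\ge0.3\ \Rightarrow\ b^2\ge0.42.\tag{3}$$

Let $g$ denote a standard normal vector, and let $b_j$ correspond to $a_j$. Define
$$G(T)=E\,h\big(C\operatorname{diag}(b_j)\,g\big).$$
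This is the gain of fixed leases when $\mu=0$. In a balanced market, $G(T)=U(T)-U_0$.

### C. Properties of the Clairvoyant Benchmark

We put a price $c>0$ on each change of allocation. For a centered stationary Gaussian process $y$, let
$$r_y(c)=\limsup_{H\to\infty}\frac1H\,E\max_{A(1),\dots,A(H)}\Big[\sum_{t=1}^H\langle A(t),y(t)\rangle-c\,\#\{t<H:A(t+1)\ne A(t)\}\Big],$$
and let $\Gamma_T(y)=\inf_{c>0}[r_y(c)+c/T]$. Since $\langle A,\mu\rangle\le U_0$ for every $A$,
$$U^\sharp(T)\le U_0+\Gamma_T(Cz).\tag{4}$$

**Property 1.** $\Gamma_T(y+y')\le\Gamma_T(y)+E\,h(y'(1))$. In particular, $\Gamma_T(y')\le E\,h(y'(1))$.

**Property 2.** Let $\zeta$ be a centered stationary Gaussian process with independent coordinates whose spectral densities are at most $v_j$. Then $\Gamma_T(C\zeta)\le\Gamma_T(C\operatorname{diag}(\sqrt{v_j})\,\xi)$, where the $\xi(t)$ are i.i.d. standard normal vectors.

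**Property 3.** $E\,h(C\operatorname{diag}(p_j)g)$ is nondecreasing in each $p_j\ge0$.

Property 1 follows from $\langle A,y'(t)\rangle\le h(y'(t))$. The other two follow by adding independent centered Gaussian noise and applying Jensen's inequality to a maximum of affine functions.

The next proposition is our main tool. Define the seminorm
$$\|p\|=h(Cp)+h(-Cp)=\max_{A,A'\in\mathcal A}\langle A-A',Cp\rangle .$$
If it vanishes identically, then $\Gamma_T(Cz)=G(T)=0$. We leave this trivial case aside.

**Proposition 1.** *Let $u$ be the expected time at which a standard Brownian motion started at the origin leaves $\{\|p\|<1\}$, and let $w=E\,h(Cg)$. If the $\xi(t)$ are i.i.d. standard normal vectors, then*
$$\Gamma_T(C\xi)\le\frac1{\sqrt{uT}}\le\frac{2\sqrt2\,w}{\sqrt T}.$$

*Proof:* See Appendix A. ∎

## III. The Price of a Fixed Duration

### A. Homogeneous Gaussian Market

**Theorem 2.** *In every homogeneous Gaussian market and for every $T$,*
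$$U^\sharp(T)-U_0\le\sqrt{2\pi}\,\big(U(T)-U_0\big).$$
*The constant is best possible: for $N=2$ and $a=0$, the ratio of the two gains is at least $\sqrt{2\pi}\,(1-2/\sqrt T)$.*

*Proof:* See Appendix B. ∎

The worst case is thus a duopoly with long leases. At the other extreme, strong competition makes flexible dates almost worthless in relative terms.

**Proposition 3.** *In a homogeneous Gaussian market,*
$$U^\sharp(T)-U(T)\le\sigma\sqrt{2M\vartheta\ln(eT)/T}.$$
*Hence the ratio of the two gains tends to 1 as $N\to\infty$ with the other parameters fixed.*

We now add the entry condition of [1], under which each operator needs an expected revenue of at least $\lambda$ per epoch. The optimal fixed duration is the least $T^*$ with $T^*U(T^*)\ge N\lambda$, provided that operators can afford it [1]. A flexible policy earns more per slot, so it can meet the same requirement with shorter epochs. Even so, its advantage stays bounded.

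**Proposition 4.** *Consider a homogeneous Gaussian market with nonnegative mean and $T^*\ge2$. Suppose that, for some $T$, a policy has mean duration at least $T$ and utilization $U'$ with $TU'\ge N\lambda$. Then*
$$U'-U_0\le2\pi\,\frac{T^*}{T^*-1}\,\big(U(T^*)-U_0\big).$$

*Proof:* See Appendix C for both propositions. ∎

### B. Heterogeneous Gaussian Market

**Theorem 5.** *In every Gaussian market and for every $T$,*
$$U^\sharp(T)\le U_0+5\,G(T).$$
*The constant can be replaced by $3$ if all $a_j$ are equal, and by $2\sqrt2$ if all $a_j$ are zero. In particular, fixed leases capture at least one fifth of the clairvoyant gain in every balanced Gaussian market.*

*Proof:* See Appendix D. ∎

The last statement fails without balance.

**Example 1.** Let $N=2$ and $M=1$, and let $x_1(t)-x_2(t)$ be i.i.d. normal with mean 1 and variance 1. Then $U(T)-U_0\le e^{-T/2}$. Alternating epochs of $1$ and $2T-1$ slots gains at least $E(x_2(1)-x_1(1))^+/(2T)$. The ratio of gains is therefore unbounded in $T$.

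### C. Market with Nonnegative Demand

Actual demand is nonnegative and need not be Gaussian. For such demand we compare total utilization, and the means may differ arbitrarily.

**Theorem 6.** *Let the vectors $x(t)\in\mathbb R_+^N$ be i.i.d. and integrable. For every $\mathcal A$ and every $T$,*
$$U^\sharp(T)\le2\,U(T).$$
*The constant 2 is best possible, even with one channel and independent operators.*

*More generally, let $x(t)=\sum_{j\ge0}\gamma_j\varepsilon(t-j)$, where the $\varepsilon(t)\in\mathbb R_+^N$ are i.i.d. and integrable, and $(\gamma_j)$ is a probability distribution with mean $\theta<T$. Then $U^\sharp(T)\le2U(T)/(1-\theta/T)$.*

*Proof:* See Appendix E. ∎

The second part includes AR(1) demand with nonnegative innovations and a common coefficient $a$, for which $\theta=a/(1-a)$.

If the operators are independent, arbitrary dependence over time costs only a slightly larger constant. The channels may then also change hands on separate dates. Call a maximal run of slots in which an operator holds a channel a *tenure*.

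**Proposition 7.** *Let $\mathcal A=\mathcal A_{N,M}$, and let $x_1,\dots,x_N$ be independent, nonnegative, integrable stationary processes. A policy that starts at most $M/T$ tenures per slot, in long-run expectation, has utilization at most $2U(T)/(1-e^{-2})$.*

*Proof:* See Appendix F. ∎

No constant bound holds for all nonnegative stationary demand.

**Example 2.** Let $M=1$ and $N=T$. A burst of $T$ slots occurs every $T^2$ slots, with a uniformly random phase. Operator $k$ has unit demand in the $k$th slot of each burst and none otherwise. A policy with $T$ epochs per burst serves all $T$ units, while fixed leases serve at most two. Hence $U^\sharp(T)\ge(T/2)\,U(T)$.

## IV. Numerical Results

Consider the homogeneous market of [1] with $N=8$, $M=2$, mean 1 and $\rho\sigma=0.4$. For $a=e^{-1/100}$, its optimal duration is 306 slots. We keep $T=306$ and vary $a$.

Table I gives two lower bounds on the share of the clairvoyant gain that fixed leases capture. The first is $b$, which compares them with reallocation in every slot. The second is $\sqrt{1-\eta}/2.25$. It follows from (2), Property 2, Proposition 1 and inequality (7) below, which gives $1/\sqrt u\le2.25\,w$ for this market.

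**Table I.** Guaranteed share of the gain, rounded down.

| $a$ | $U(T)$ | Per-slot bound | Exit-time bound |
|---|---|---|---|
| $e^{-1/100}$ | 2.61 | 0.67 | 0.36 |
| $e^{-1/10}$ | 2.23 | 0.25 | 0.43 |
| $e^{-1}$ | 2.08 | 0.08 | 0.44 |

The per-slot bound is adequate when demand changes little during a lease. It deteriorates as demand changes faster, and the exit-time bound then takes over.

## V. Conclusion

A fixed lease duration is within a constant factor of every schedule with the same mean duration in two broad settings. The exact factor is $\sqrt{2\pi}$ for the gain in homogeneous Gaussian markets, and 2 for total utilization under nonnegative i.i.d. demand.

Three questions remain open. (a) We have not determined the best constant for balanced heterogeneous Gaussian markets. It lies in $[\sqrt{2\pi},5]$, and in $[\sqrt{2\pi},2\sqrt2]$ without autocorrelation. (b) We do not know whether the constant in Proposition 7 can be lowered to 2. (c) Proposition 4 does not cover operators with different entry requirements.

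## Appendix A: Proof of Proposition 1

For a function $W$ on $\mathcal A$, let $\overline W(A)=\max\{W(A),\max W-c\}$. Set $W_0=0$ and
$$W_t=\overline{W_{t-1}+\langle\cdot,C\xi(t)\rangle}.\tag{5}$$
Then $W_t(A)$ is the best net value of the first $t$ slots given that $A$ is in place for the next slot. So $\max W_H$ is the maximum in the definition of $r_{C\xi}(c)$.

Put $\varphi_W(p)=\max_A[W(A)+\langle A,Cp\rangle]$. If $A^*$ maximizes $W$ and $\|p\|\le c$, then every $A$ satisfies
$$\max W-c+\langle A,Cp\rangle\le W(A^*)+\langle A^*,Cp\rangle .$$
Hence $\varphi_{\overline W}=\varphi_W$ on $\{\|p\|\le c\}$.

Let $B$ be the Brownian motion, let $t_c$ be the first time that $\|B\|=c$, and let $Z=B(t_1)$. The time $t_c$ has all moments, since it is at most the exit time from a slab. By scaling, $E\,t_c=c^2u$ and $B(t_c)$ has the law of $cZ$. By symmetry, $E\,h(CZ)=E\|Z\|/2=1/2$.

Fix $0<c'<c$, and let $\nu$ be the probability measure given by
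$$\int F\,d\nu=\frac1{(c^2-c'^2)u}\,E\int_{t_{c'}}^{t_c}F(B(t))\,dt .$$
It has mean zero and is supported on $\{\|p\|\le c\}$. The potential $\Phi(W)=\int\varphi_W\,d\nu$ therefore satisfies
$$\Phi(W)\ge\max W,\qquad\Phi(\overline W)=\Phi(W).$$

For $v>0$, let $F_v(p)=E\,\varphi_W(p+\sqrt v\,g)$. This function is smooth, has bounded first and second derivatives, and satisfies $F_v(p)-F_v(p')\le h(C(p-p'))$. The heat equation and Dynkin's formula give
$$\frac d{dv}\int F_v\,d\nu=\frac12\int\Delta F_v\,d\nu=\frac{E[F_v(cZ)-F_v(c'Z)]}{(c^2-c'^2)u}\le\frac1{2(c+c')u}.$$
Integrate over $v\in(0,1]$. Since $\xi(t)$ is independent of $W_{t-1}$, we get
$$E\,\Phi(W_t)\le E\,\Phi(W_{t-1})+\frac1{2(c+c')u}.$$
Summing over $t$ and then letting $c'\to c$ gives $r_{C\xi}(c)\le1/(4cu)$. Minimizing $1/(4cu)+c/T$ over $c$ proves the first inequality.

For the second, let $V(p)=E\|p+\sqrt v\,g\|$. Then $V(p)\ge\|p\|$ and $V(0)=2w\sqrt v$. Gaussian integration by parts gives
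$$\Delta V(p)=v^{-1/2}E\big\langle(\nabla\|\cdot\|)(p+\sqrt v\,g),\,g\big\rangle\le v^{-1/2}E\|g\|=2w/\sqrt v .$$
By Dynkin's formula, $1\le E\,V(Z)\le2w\sqrt v+uw/\sqrt v$. Taking $v=u/2$ yields $1\le2\sqrt2\,w\sqrt u$. ∎

## Appendix B: Proof of Theorem 2

By scaling, take $\sigma=1$ in parts A–C. Then $G(T)=wb$, where $w$ is the expected sum of the $M$ largest of $N$ independent standard normals. By (4), it suffices to prove
$$\Gamma_T(z)\le\sqrt{2\pi}\,wb.\tag{6}$$
Property 1 gives $\Gamma_T(z)\le w$, so (6) holds whenever $b^2\ge1/(2\pi)$. By (3), we may assume $\eta<0.09$.

### A. The exit time for $N\ge3$

We show that $\kappa:=1/(w\sqrt u)\le2.488$.

The seminorm $\|p\|$ is the sum of the $M$ largest coordinates minus the sum of the $M$ smallest. Neither it nor $w$ changes when $M$ is replaced by $N-M$, so assume $M\le N/2$. We work in the hyperplane $\sum_kp_k=0$, of dimension $d=N-1$. There $\|\cdot\|$ is a norm whose unit ball is a polytope.

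Let $f$ be the restriction of this norm to the Euclidean unit sphere. Let $m$ and $\varsigma^2$ be its mean and variance under the uniform law. If $\chi$ is the mean length of a standard normal vector in $\mathbb R^d$, then $2w=m\chi$.

Let $Z$ be the point at which Brownian motion leaves the polytope. The probability of leaving through a subset of a facet is at most the probability of first hitting the facet's hyperplane in that subset. By the Poisson kernel of a half-space, the latter is twice the normalized solid angle of the subset. Hence $\Theta=Z/|Z|$ has a density $\varrho$, with $0\le\varrho\le2$, with respect to the uniform law. It follows that
$$E f(\Theta)=m+\int(\varrho-1)(f-m)\le m+\varsigma .$$
By Jensen's inequality, $ud=E|Z|^2=E f(\Theta)^{-2}\ge(m+\varsigma)^{-2}$.

Next we bound $\varsigma$. The function $f$ is even, so it has no spherical harmonics of odd degree. It is permutation invariant, and every invariant quadratic form on the hyperplane is a multiple of $|p|^2$, so it has none of degree 2. On harmonics of degree at least 4, the eigenvalues of the negative spherical Laplacian are at least $4(d+2)$.

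The gradient of the norm has squared length $2M$ almost everywhere, so its tangential part has squared length $2M-f^2$. Therefore $4(d+2)\varsigma^2\le2M-m^2-\varsigma^2$. With $\beta=M/(2w^2)$, these estimates give
$$\kappa\le\frac{2\sqrt d}{\chi}\left(1+\sqrt{\frac{\beta\chi^2-1}{4d+9}}\right).\tag{7}$$

Table II evaluates (7) for $N\le8$, using the expected normal order statistics [9] rounded down. The bounds on $\beta$ and $\kappa$ hold for all $M\le N/2$.

**Table II.** Evaluation of (7).

| $N$ | Largest expected order statistics | $\chi^2$ | $\beta\le$ | $\kappa\le$ |
|---|---|---|---|---|
| 3 | 0.8462 | $\pi/2$ | 0.6983 | 2.43 |
| 4 | 1.0293, 0.2970 | $8/\pi$ | 0.5685 | 2.488 |
| 5 | 1.1629, 0.4950 | $9\pi/8$ | 0.3698 | 2.37 |
| 6 | 1.2672, 0.6417, 0.2015 | $128/(9\pi)$ | 0.3368 | 2.39 |
| 7 | 1.3521, 0.7573, 0.3527 | $225\pi/128$ | 0.2735 | 2.35 |
| 8 | 1.4236, 0.8522, 0.4728, 0.1525 | $512/(25\pi)$ | 0.2468 | 2.34 |
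| 9 | 1.4850, 0.9322, 0.5719, 0.2745 | | 0.2268 | |

For $N\ge9$ we have $\beta\le0.48^2$. If $M\le4$, this follows from the last row, because $w$ increases with $N$. If $M\ge5$, select the best four of eight coordinates and the better member of each of $M-4$ further disjoint pairs. This gives $w\ge2.9+0.56(M-4)$, and hence $\beta\le0.21$.

Also $d-\frac12\le\chi^2\le d$, where the lower bound is the Gaussian Poincaré inequality for even functions applied to $|p|$. So (7) gives
$$\kappa\le\frac{2\sqrt d}\chi+\sqrt{\beta-\frac1d}\le\Big(2+\frac1d\Big)+\Big(0.48-\frac1d\Big)=2.48 .$$

### B. Autocorrelated demand for $N\ge3$

For $a=0$, part A and Proposition 1 prove (6). Let $a>0$, and put $\alpha=(1+225\eta^2)^{-1/2}$. By linear filtering, split each coordinate as $z_k=z_k'+z_k''$, where the square roots of the two spectral densities are $\min(\sqrt S,\alpha\sqrt\vartheta)$ and $(\sqrt S-\alpha\sqrt\vartheta)^+$.

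Since $\vartheta^2-1\ge4\tau^2$ and $\sin(\omega/2)\ge\omega/\pi$ on $[0,\pi]$, we have $S(\omega)\le\vartheta/(1+v^2)$ with $v=2\tau\omega/\pi$. The function $(1+v^2)^{-1/2}$ is convex in $v^2$ and equals $\alpha$ at $v=15\eta$. Therefore
$$\operatorname{Var}z_k''(1)=\frac1\pi\int_0^\pi\big[(\sqrt S-\alpha\sqrt\vartheta)^+\big]^2d\omega\le\frac{\vartheta(1-\alpha)^2}{2\tau}\int_0^{15\eta}\Big(1-\frac{v^2}{225\eta^2}\Big)^2dv=\frac{4\vartheta(1-\alpha)^2}T .$$
Properties 1 and 2, Proposition 1 and part A now give
$$\Gamma_T(z)\le w\sqrt{\vartheta/T}\,\big[2.488\,\alpha+2(1-\alpha)\big].$$

The quantity $1-\alpha$ is concave in $\eta^2$, vanishes at 0 and exceeds $0.404$ at $\eta=0.09$. So $1-\alpha\ge49.8\,\eta^2$ on $[0,0.09]$, and
$$2.488\,\alpha+2(1-\alpha)\le2.488-24\eta^2\le2.5066-1.29\,\eta\le\sqrt{2\pi(1-\eta)}.$$
The middle inequality holds because $1.29^2<4\cdot24\cdot0.0186$. The last holds at $\eta=0$ and $\eta=0.09$, and hence between them by concavity. Together with (2), this proves (6).

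### C. Two operators

Here $w=1/\sqrt\pi$. If $T\le2\vartheta$, then (2) gives $b^2\ge0.45$ and we are done. So let $T>2\vartheta$.

Run recursion (5) with $z(t)$ in place of $C\xi(t)$. Let $X_t=z_1(t)-z_2(t)$, and let $D_t$ be the first entry of $W_t$ minus the second. Then $D_t$ is $D_{t-1}+X_t$ clipped to $[-c,c]$. Put $P_t=D_{t-1}+X_t-D_t$. The mean of the two entries increases by $(z_1(t)+z_2(t)+|P_t|)/2$ in slot $t$, and it is within $c/2$ of their maximum. Hence
$$r:=r_z(c)=\limsup_H\frac1{2H}\sum_{t\le H}E|P_t| .$$

Let $Q_t=D_t+aX_t/(1-a)$. Then
$$Q_t+P_t=Q_{t-1}+\frac{X_t-aX_{t-1}}{1-a}.$$
The last term is centered, is independent of $Q_{t-1}$ and has variance $2\vartheta$. Clipping gives $D_tP_t=c|P_t|$ and $X_tP_t\ge P_t^2$. Squaring, and using $1+2a/(1-a)=\vartheta$, we obtain
$$EQ_t^2+2c\,E|P_t|+\vartheta\,EP_t^2\le EQ_{t-1}^2+2\vartheta .$$
Averaging over $t$ and applying Jensen's inequality yields $4cr+4\vartheta r^2\le2\vartheta$.

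Take $r_0=\sqrt{\vartheta/(2(T-\vartheta))}$ and $c=(T-2\vartheta)r_0$. The last inequality is an equality at $r_0$, so $r\le r_0$. Since $\tau\le\vartheta$, (2) gives
$$\Gamma_T(z)\le r_0+\frac cT=\frac{\sqrt{2\vartheta(T-\vartheta)}}T\le\sqrt2\,b=\sqrt{2\pi}\,wb .$$

### D. Sharpness

Let $N=2$ and $a=0$, and scale so that $X_t=x_1(t)-x_2(t)$ is standard normal. Then $G(T)=1/\sqrt{2\pi T}$. We may assume $\ell:=\sqrt T-2>0$.

Let operator 1 hold the channel. Track $D_0=0$ and $D_t=(D_{t-1}-X_t)^+$ until the first time $R$ at which $D_R\ge\ell$. Then exchange the operators' roles and repeat. This policy decides each slot from the past, so its expected gain is zero. Now move each handover back to the last zero of $D$ in its stage. Each completed stage gains at least $\ell$, and an incomplete stage loses nothing. By the renewal theorem, the new policy gains at least $\ell/ER$ per slot with at most $1/ER$ epochs per slot.

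It remains to bound $ER$. Conditionally on being positive, the excess of a standard normal over a nonnegative level is stochastically at most $|X_1|$. In particular, its mean is less than 1. Thus, for $D\ge0$ and $Y=(X_1-D)^+$,
$$EY^2=2\int_0^\infty E(Y-v)^+dv\le2\int_0^\infty P(Y>v)\,dv=2EY .$$
Consequently,
$$E\big((D-X_1)^++1\big)^2=(D+1)^2+1+2EY-EY^2\ge(D+1)^2+1 .$$
Optional stopping and the same bound on the excess give $ER\le E(D_R+1)^2\le(\ell+2)^2=T$.

Use the policy with probability $ER/T$, and a permanent allocation otherwise. The mean duration is at least $T$, and the gain is at least $\ell/T=\sqrt{2\pi}\,(1-2/\sqrt T)\,G(T)$. ∎

## Appendix C: Proof of Propositions 3 and 4

Formula (1) extends $s$ to $[0,\infty)$, and $s(t)^2/t$ is nondecreasing. The function $s$ is also concave. Indeed, for $a>0$ the function $F=s^2$ satisfies $F(0)=0$, $F\ge0$ and $F'''\le0$. So $F'^2-2FF''$ starts nonnegative and has derivative $-2FF'''\ge0$. It follows that $G(T)$ is nonincreasing and $\sqrt T\,G(T)$ is nondecreasing.

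*Proposition 3.* Take $\mu=0$, and fix a partition of $[1,H]$ into $n$ epochs. Its best total value is a maximum of centered jointly Gaussian variables, each of variance at most $V=\sigma^2M\vartheta H$. By Gaussian concentration, it is sub-Gaussian about its mean with variance parameter $V$. That mean is at most $\sigma w\,n\,s(H/n)$, which is concave and nondecreasing in $n$.

If a random index of entropy $\mathcal H$ selects one of finitely many centered sub-Gaussian variables with parameter $V$, the selected variable has mean at most $\sqrt{2V\mathcal H}$ [10]. A policy's partition is described by $H$ bits with at most $(1+o(1))H/T$ ones in expectation. Its entropy is therefore at most $(1+o(1))(H/T)\ln(eT)$. Dividing by $H$ gives the bound. The limit follows because $w\to\infty$ as $N\to\infty$. ∎

*Proposition 4.* Let $R=(U'-U_0)/G(T^*)$, and assume $R\ge1$. If $T\ge T^*$, Theorem 2 gives $R\le\sqrt{2\pi}$. Otherwise it gives $R^2\le2\pi T^*/T$. By the minimality of $T^*$, and since $U_0\ge0$,
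$$(T^*-1)U(T^*)\le(T^*-1)U(T^*-1)<N\lambda\le TU'\le TR\,U(T^*).$$
Hence $1/T\le R/(T^*-1)$, and so $R\le2\pi T^*/(T^*-1)$. ∎

## Appendix D: Proof of Theorem 5

Call coordinate $j$ *fast* if $\eta_j\le0.3$, and *slow* otherwise. Write $z=z^{\rm f}+z^{\rm s}$ accordingly.

For a fast coordinate, the spectral density is at most $\vartheta_j$, and $\vartheta_j/T\le b_j^2/0.7$ by (2). Property 2, Proposition 1 and Property 3 give
$$\Gamma_T(Cz^{\rm f})\le2\sqrt2\,G(T)/\sqrt{0.7}.$$
For a slow coordinate, $b_j^2\ge0.42$ by (3). Property 3 gives $E\,h(Cz^{\rm s}(1))\le G(T)/\sqrt{0.42}$. By Property 1, $\Gamma_T(Cz)\le4.93\,G(T)$, and (4) proves the first claim.

Now suppose that all $a_j$ are equal. If $\eta\ge0.09$, then Property 1 and (3) give the constant $\sqrt{2\pi}<3$. Otherwise, the argument for fast coordinates gives $2\sqrt2/\sqrt{1-\eta}<3$, which equals $2\sqrt2$ when $a=0$. ∎

## Appendix E: Proof of Theorem 6

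### A. The upper bound

Fix $H\ge T$. Write $n=n_H$ and $\nu=\max(1,T\,E[n]/H)$. We prove that every policy satisfies
$$E\sum_{t=1}^H\langle A(t),x(t)\rangle\le(1+\nu)H\,U(T).\tag{8}$$
For a policy of mean duration at least $T$ we have $\nu\to1$, so (8) gives the theorem.

Repeat the demands and the $n$ epochs of $[1,H]$ periodically, and count all objects per period. The *value* of an interval $I$ is $h(\sum_{t\in I}x(t))$. It is nonnegative and increases with $I$. A *$t$-window* is an interval of $t$ slots. There are $H$ of them, and for $t\le T$ the demands inside each are i.i.d. The epoch boundaries cut a window into *fragments*. Every slot lies in exactly $T$ of the $T$-windows. Hence $T$ times the demand served is at most the total value of all fragments of all $T$-windows.

Fix a level $y\ge0$, and call an interval *heavy* if its value exceeds $y$. Let $q$ be the probability that a $T$-window is not heavy, so that $T\,U(T)=\int_0^\infty(1-q)\,dy$. Integrating over $y$, it suffices to show that the expected number of heavy fragments of $T$-windows is at most $(1+\nu)H(1-q)$.

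*Step 1: links.* Consider a heavy epoch and the next heavy epoch. Their *link* is the interval from the start of the shortest heavy suffix of the first to the end of the shortest heavy prefix of the second. There are at most $n$ links. Let $L_t$ count the pairs consisting of a $t$-window and a link inside it.

A window with $j\ge1$ heavy fragments is itself heavy and contains at least $j-1$ links. So it is enough to prove
$$EL_T\le\nu H(1-q).\tag{9}$$

A link of $\ell+1$ slots lies in $(t-\ell)^+$ of the $t$-windows. Therefore $L_T\le(T-t)n+L_t$ for $0\le t\le T$. A window that contains $j\ge1$ links contains $j+1$ disjoint heavy intervals. Let $K_t$ be the largest number of disjoint heavy intervals in a given $t$-window. Then
$$EL_T\le\nu H\big[1-t/T+E(K_t-1)^+\big],\qquad t=0,\dots,T.\tag{10}$$
If $q=0$, the choice $t=0$ proves (9). Assume $q>0$, and put $\Lambda=-\ln q$ and $p=1-e^{-\Lambda/T}$.

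*Step 2: disjoint heavy intervals.* We use Finner's inequality [11]. If nonnegative functions $F_i$ depend on independent variables, and each variable is used by at most $j$ of the functions, then $E\prod_iF_i\le\prod_i(EF_i^j)^{1/j}$.

Arrange the slots of a $T$-window on a circle, and let $1\le j\le T$. If the window is not heavy, then each of the $T$ arcs of $j$ slots has value at most $y$. Apply the inequality to the indicators of these $T$ events. It shows that an interval of $j$ slots fails to be heavy with probability at least $q^{j/T}=(1-p)^j$.

The number $K_t$ is attained by scanning from the left and closing an interval as soon as it becomes heavy. The resulting lengths are i.i.d., and up to length $T$ their tails dominate those of a geometric variable with parameter $p$. So $K_t$ is stochastically at most a binomial variable with parameters $t$ and $p$, and
$$E(K_t-1)^+\le\sum_{i=0}^{t-1}p\big(1-(1-p)^i\big).$$
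Since $p\le\Lambda/T$, the linear interpolation of this sum at a real point $t=\delta T$ is at most
$$\int_0^\delta\Lambda(1-e^{-\Lambda v})\,dv=\Lambda\delta-1+e^{-\Lambda\delta}.$$
A piecewise linear function attains its minimum at a breakpoint, so (10) gives
$$EL_T\le\nu H\min_{0\le\delta\le1}\big[(\Lambda-1)\delta+e^{-\Lambda\delta}\big].$$

*Step 3: the minimum is at most $1-e^{-\Lambda}$.* If $\Lambda\le3/2$, take $\delta=1$. The claim becomes $\Lambda\le2(1-e^{-\Lambda})$, which holds at $0$ and $3/2$, and hence between them by concavity.

If $\Lambda>3/2$, take $\delta=\Lambda^{-1}\ln\frac\Lambda{\Lambda-1}<1$. The bracket equals
$$1-\sum_{j\ge1}\frac{\Lambda^{-j-1}}{j(j+1)}\le1-\frac1{2\Lambda^2}-\frac1{6\Lambda^3}.$$
It remains to check that $\Lambda^2e^{-\Lambda}\le\frac12+\frac1{6\Lambda}$. For $\Lambda\le4$, the left side is at most $4e^{-2}<13/24$. For $\Lambda\ge4$, it is at most $16e^{-4}<1/2$. This proves (9), and hence (8).

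### B. Moving averages

Let $U_\varepsilon(T)$ be the utilization of fixed leases under demand $\varepsilon$. Apply (8) to each shifted process $\varepsilon(\cdot-j)$, and average with weights $\gamma_j$. This gives $U^\sharp(T)\le2U_\varepsilon(T)$.

In $\sum_{t=1}^Tx(t)$, drop the terms $\varepsilon(i)$ with $i\le0$, which cannot increase $h$. The remaining $T$ coefficients have average
$$\frac1T\sum_j\gamma_j(T-j)^+\ge1-\theta/T .$$
Averaging over cyclic shifts of $\varepsilon(1),\dots,\varepsilon(T)$ and using the convexity of $h$ gives $U(T)\ge(1-\theta/T)\,U_\varepsilon(T)$.

### C. Sharpness

Let $M=1$, and give operator 1 the constant demand $1/T$. In each slot, each other operator independently has demand 1 with probability $N^{-2/3}$, and 0 otherwise.

Let $N\to\infty$. A given slot contains a unit demand with probability tending to 1. The expected number of pairs of unit demands of a single operator within a $T$-window, summed over these operators, is at most $T^2N^{-1/3}$. Hence $T\,U(T)\to1$.

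Now divide each block of $jT$ slots into $j-1$ one-slot epochs and one long epoch, and give the long epoch to operator 1. The mean duration is $T$. In the limit, the block serves $j-1+(jT-j+1)/T$. Taking $j$ large shows that $\liminf_NU^\sharp(T)/U(T)\ge2-1/T$, which tends to 2 as $T\to\infty$. ∎

## Appendix F: Proof of Proposition 7

We combine the windows of Appendix E with the standard correlation-gap argument [12]. Truncate the policy to $[1,H]$, and let $Y_k$ be operator $k$'s total demand in a $T$-window.

A tenure of $\ell$ slots meets $\ell+T-1$ windows. So the expected number of pairs consisting of a window and an operator who holds a channel during it is at most $(2+o(1))MH$. For any $c\ge0$, such a pair serves at most $c+(Y_k-c)^+$. The utilization $U'$ therefore satisfies
$$TU'\le2Mc+\sum_kE(Y_k-c)^+ .$$
Put $\Lambda(y)=\sum_kP(Y_k>y)$. Minimizing over $c$ gives $TU'\le\int_0^\infty\min\{2M,\Lambda(y)\}\,dy$.

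For a lower bound on $U(T)$, send each operator independently to a uniformly random channel. Award each channel to the best operator sent to it, and complete the allocation arbitrarily. A channel serves more than $y$ with probability at least $1-e^{-\Lambda(y)/M}$. Hence
$$T\,U(T)\ge\int_0^\infty M\big(1-e^{-\Lambda(y)/M}\big)\,dy .$$
The claim follows from $\min(2,v)\le2(1-e^{-v})/(1-e^{-2})$ for $v\ge0$. ∎
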